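# A Growth Dichotomy for the Boundary Sets of Version Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The boundary sets of a version space can grow exponentially with the amount of data. This paper determines when they do, for every lattice-structured concept description language and every source of evidence. If the individual pieces of evidence have boundary sets of bounded size, then the largest boundary set obtainable from $m$ pieces either has at least $2^m$ elements for every $m$, or is bounded by a polynomial in $m$. The first case holds exactly when the evidence contains arbitrarily large independent collections, of which Haussler's example is the prototype. The result extends the Sauer–Shelah dichotomy and characterizes when version-space merging takes polynomially many operations. The paper also treats unions, shows that the dichotomy fails for general partial orders, and gives polynomial and quasi-polynomial bounds that survive there.

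## 1 Introduction and Motivation

A version-space learner stores the most specific and the most general concept definitions that agree with its evidence [Mitchell, 1982]. Hirsh [1991] characterized the sets that can be stored in this way and showed how to intersect them. He closed by asking for the conditions under which the stored sets grow exponentially. The question can be put as follows:

Given:

- *Concept Description Language:* A set of concept definitions, ordered by generality.
- *Evidence:* A family of version spaces, such as those of individual training examples.

Determine:

- How large the boundary sets can be after $m$ members of the family are intersected.

This paper shows that in a lattice-structured language there are only three possibilities. Single pieces of evidence may already have arbitrarily large boundary sets. Failing that, the growth is either at least $2^m$ or at most polynomial, and a single combinatorial obstruction decides which. No assumption is made about attributes, distributivity, or the VC dimension of the language.

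The answer has three consequences. First, it tells exactly when the candidate-elimination algorithm, and version-space merging in general, needs only polynomially many operations. Second, it gives a local test: if the growth falls short of $2^m$ for one value of $m$, then it is polynomial. Finally, it extends the Sauer–Shelah dichotomy from partitions to overlapping covers, a setting in which the standard counting arguments give only quasi-polynomial bounds.

## 2 Background

Haussler [1988] showed that $m$ negative examples can leave $2^m$ most general conjunctions. Smith and Rosenbloom [1990] gave conditions under which data for tree-structured languages can be processed with singleton boundary sets, and Gunter *et al.* [1997] studied when boundary sets stay finite. Other work avoids their growth by changing the representation [Hirsh, 1992; Hirsh *et al.*, 2004].

Two special cases of the dichotomy are known, with better exponents than the general proof gives. One is the Sauer–Shelah lemma: a family of subsets of an $m$-element set with VC dimension $d$ has at most $\sum_{i\le d}\binom mi$ members [Vapnik and Chervonenkis, 1971; Sauer, 1972; Shelah, 1972]. Section 4.1 gives the translation. The other concerns Boolean conjunctions, whose boundary sets consist of minimal transversals of a hypergraph. Yolov [2016], extending results for graphs [Balas and Yu, 1989; Alekseev, 2007], proved that a hypergraph of bounded rank with no large matching minor has polynomially many minimal transversals.

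The closest general tools are the packing bound of Alon *et al.* [1997] and the disambiguation bound for partial concept classes of Alon *et al.* [2021]. Both have the form $m^{O(d\log m)}$, and the latter paper proves that disambiguations can require superpolynomial size even when $d=1$. Their arguments are adapted here in Theorem 2 and Lemma 5. The main new step is Theorem 3, which yields a polynomial bound.

## 3 Terminology and Notation

The concept description language, *CDL*, is a possibly infinite set, partially ordered by generality. The relation $c\preceq c'$ is read "$c$ lies below $c'$," and ${\downarrow}c$ is the set of definitions below $c$. Following Hirsh [1991], a *version space* is a subset $V$ of the *CDL* that is convex (it contains everything between two of its members) and definite (each member lies between a member of $\mathrm{Min}(V)$ and a member of $\mathrm{Max}(V)$). These two sets are its $S$-set and $G$-set.

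The *CDL* *has meets* if any two definitions with a common specialization have a greatest one. *Joins* are defined dually, and the language is *lattice-structured* if it has both. Every intersection-closed language has meets. Conjunctions over Boolean, tree-structured, and range-valued attributes are lattice-structured. All results are stated for $G$-sets; reversing the order gives the results for $S$-sets.

Throughout, $V_1,\dots,V_m$ is a list of version spaces, with repetitions allowed, whose $G$-sets $G_1,\dots,G_m$ have at most $b\ge1$ elements each. Write $[m]=\{1,\dots,m\}$, and for nonempty $J\subseteq[m]$ put

$$V_J=\bigcap_{j\in J}V_j,\qquad G_J=\mathrm{Max}(V_J).$$

Also put $\lambda=1+1/b$. The symbol $\log$ denotes the base-2 logarithm.

**Lemma 1** *Suppose the CDL has meets. Then $|G_J|\le b^{|J|}$, and every member of $V_J$ lies below a member of $G_J$. For distinct $c,c'\in G_J$ there is a $j\in J$ such that no member of $G_j$ lies above both.*

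**Proof:** Given $c\in V_J$, choose $g_j\in G_j$ above $c$ for each $j\in J$. The meet of the $g_j$ exists and lies between $c$ and each $g_j$, so it is in $V_J$ by convexity. There are at most $b^{|J|}$ such meets, and the maximal ones form $G_J$. If $c,c'\in G_J$ admit the same choice of the $g_j$, then both equal its meet. □

## 4 Criteria for Polynomial Growth

This section defines the obstruction to polynomial growth and then proves the combinatorial theorem on which the dichotomy rests.

### 4.1 Independence

The members of $G_j$ are the alternative ways of accounting for the $j$th piece of evidence. Pieces of evidence are independent if each poses a two-way choice and every combination of choices can be forced. More formally:

**Definition 1** *The version spaces $V_j$, $j\in J$, are independent if each $G_j$ can be partitioned as $G_j^0\cup G_j^1$ with the following property. For every $\sigma\in\{0,1\}^J$ there is a $c_\sigma\in V_J$ such that, for each $j\in J$, all members of $G_j$ above $c_\sigma$ belong to $G_j^{\sigma_j}$.*

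Any sublist of an independent list is independent.

Examples:

1. Let a concept definition be a set $T$ of Boolean features required to be true. A negative example whose false features form the set $E_j$ has $V_j=\{T\mid T\cap E_j\neq\emptyset\}$, and $G_j$ consists of the singletons in $E_j$. If each $E_j$, $j\in J$, has two features that occur in none of the others, these version spaces are independent. In Haussler's example the $E_j$ are disjoint pairs.
2. Let $H$ be a nonempty family of subsets of $[m]$, and let the *CDL* consist of all subfamilies of $H$, ordered by inclusion. Let $V_j$ contain the subfamilies whose members all agree on the point $j$. Then $b=2$ suffices, the members of $G_J$ correspond to the traces of $H$ on $J$, and independence means that $H$ shatters $J$.

**Theorem 1** *If the CDL has meets and the $V_j$, $j\in J$, are independent, then $|G_J|\ge2^{|J|}$.*

**Proof:** Each $c_\sigma$ lies below a member of $G_J$. Suppose one member served for both $\sigma$ and $\tau$, with $\sigma_j\ne\tau_j$. An element of $G_j$ above it would belong to both $G_j^0$ and $G_j^1$. □

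A weak converse follows from the counting argument of Alon *et al.* [1997].

**Theorem 2** *If the CDL has meets and no $d+1$ of $V_1,\dots,V_m$ are independent, then*

$$|G_{[m]}|<2^{(d+1)\log^2R},\qquad\text{where }R=3^{b+1}m.$$

**Proof:** For $c\in G_{[m]}$ let $c(j)$ be the set of members of $G_j$ above $c$. A *split* is a triple $(j,\alpha,\beta)$ in which $\alpha,\beta$ are disjoint nonempty subsets of $G_j$. There are fewer than $3^bm$ splits. A set $Y\subseteq G_{[m]}$ *shatters* a set of splits with distinct indices if every choice of $\alpha$ or $\beta$ from each split occurs as the values $c(j)$ of some $c\in Y$. The corresponding version spaces are then independent, with $G_j^0=\alpha$. Hence a shattered set has at most $d$ splits, and at most $R^d$ sets are shattered.

By induction on $t$, any $Y$ with $|Y|\ge R^t$ shatters at least $2^t$ sets. For $t=0$ it shatters the empty set. For $t>0$ form at least $|Y|/3$ disjoint pairs in $Y$. By Lemma 1 each pair $(c,c')$ yields a split $(j,c(j),c'(j))$, so at least $R^{t-1}$ pairs yield the same split $(j,\alpha,\beta)$. The subsets of $Y$ defined by $c(j)=\alpha$ and by $c(j)=\beta$ each shatter at least $2^{t-1}$ sets, none involving $j$. All of these are shattered by $Y$. A set shattered by both subsets is also shattered by $Y$ after $(j,\alpha,\beta)$ is added to it. This gives at least $2^t$ sets.

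Thus $|G_{[m]}|\ge R^t$ implies $t\le d\log R$, and so $|G_{[m]}|<R^{d\log R+1}$. □

### 4.2 Cells

The rest of this section concerns a *cover system*: a finite nonempty set $F$ together with, for each $j\in[m]$, subsets $U_{j,1},\dots,U_{j,b}$ whose union is $F$. The subsets may overlap or coincide.

**Definition 2** *A set $X\subseteq F$ is $J$-compatible if for every $j\in J$ it is contained in some $U_{j,s}$. A $J$-cell of a nonempty set $Y\subseteq F$ is a maximal $J$-compatible subset of $Y$. The profile of $c\in F$ on $J$ is the function assigning to each $j\in J$ the set $\{s\mid c\in U_{j,s}\}$.*

The only $\emptyset$-cell of $Y$ is $Y$. By maximality, two members of $Y$ with the same profile on $J$ lie in exactly the same $J$-cells of $Y$.

Examples:

1. If every cover is a partition, the $J$-cells are the classes of elements with equal profiles. They are disjoint.
2. Let $F=\{o,x_1,y_1,\dots,x_m,y_m\}$, $U_{j,1}=F\setminus\{x_j\}$, and $U_{j,2}=F\setminus\{y_j\}$. There are $2^{|J|}$ $J$-cells. All contain $o$, and two suffice to cover $F$.

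**Lemma 2 (Lifting)** *Let $X\subseteq Y$ and $J\subseteq J'$, and suppose $X$ is $(J'\setminus J)$-compatible. Then each $J$-cell of $X$ is contained in a $J'$-cell of $Y$, and no $J'$-cell of $Y$ contains two of them.*

**Proof:** A $J$-cell of $X$ is $J'$-compatible, which gives the first claim. The union of two distinct $J$-cells of $X$ is not $J$-compatible, which gives the second. □

### 4.3 Patterns

The examples show two ways in which cells can be numerous: they can be spread across $F$, or they can overlap at one element. The proof keeps a separate count of each.

**Definition 3** *A pattern of rank $(p,q)$ consists of a set $J\subseteq[m]$ with $|J|\le p$, a profile $z$ on $J$, and a set $K\subseteq[m]$ with $|K|\le q$. Relative to this pattern and rank:*

- *an element is marked if its profile on $J$ is $z$;*
- *a set $W$ is rich if some marked element of $W$ lies in at least $\lambda^p$ $J$-cells of $W$;*
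- *a nonempty set $X$ realizes the pattern if at least $\lambda^q$ of its $K$-cells are rich.*

By Lemma 2, every superset of a rich set is rich, and every superset of a set that realizes a pattern also realizes it. In particular, a set that realizes a pattern is itself rich. Every nonempty set realizes the unique pattern of rank $(0,0)$.

The next lemma says that copies of a pattern whose marked elements conflict produce a pattern of higher rank.

**Lemma 3 (Promotion)** *Let $X_1,\dots,X_b\subseteq Y$ all realize the same pattern $(J,z,K)$ of rank $(p,q)$. Suppose that, for some $j$, each $X_t$ is $\{j\}$-compatible and contains a marked element $a_t\notin U_{j,t}$. Then $Y$ realizes a pattern of rank $(p,q+1)$ or of rank $(p+1,0)$.*

**Proof:** Let $\mathcal R$ be the set of rich $(K\cup\{j\})$-cells of $Y$, and let $\mathcal R_t\subseteq\mathcal R$ consist of those that contain a marked element of $X_t$. Lifting the rich $K$-cells of $X_t$ shows that $|\mathcal R_t|\ge\lambda^q$.

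If $|\mathcal R|\ge\lambda^{q+1}$, then $Y$ realizes $(J,z,K\cup\{j\})$ with rank $(p,q+1)$. Otherwise $|\mathcal R\setminus\mathcal R_t|<\lambda^q/b$ for every $t$. Since $|\mathcal R|\ge\lambda^q$, some cell $C$ then belongs to every $\mathcal R_t$. This $C$ is rich and $\{j\}$-compatible, and it contains a marked element $c_t\in X_t$ for each $t$.

For $c\in Y$ let $L(c)$ be the set of $(J\cup\{j\})$-cells of $Y$ that contain $c$. Since $C$ is rich, at least $\lambda^p$ of its $J$-cells contain all of its marked elements. Lifting them gives

$$|L(c_1)\cap\dots\cap L(c_b)|\ge\lambda^p. \tag{1}$$

Each $X_t$ is also rich and $\{j\}$-compatible, so in the same way

$$|L(c_t)\cap L(a_t)|\ge\lambda^p\quad\text{for every }t. \tag{2}$$

Every cell counted in (1) is contained in some $U_{j,t}$, and so omits $a_t$. Hence, for some $t$, at least $\lambda^p/b$ members of $L(c_t)$ omit $a_t$. Adding these to the cells counted in (2),

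$$|L(c_t)|\ge\lambda^p+\lambda^p/b=\lambda^{p+1}.$$

Let $z'$ be the profile of $c_t$ on $J\cup\{j\}$. Then $Y$ realizes $(J\cup\{j\},z',\emptyset)$ with rank $(p+1,0)$. □

When no promotion is possible, the marked elements from different copies of a pattern can be pooled without conflict. This keeps the number of sets in the following construction small.

**Lemma 4 (Pooling)** *Suppose $Y$ realizes no pattern of rank $(p,q+1)$ or $(p+1,0)$. Then $Y$ is a union of at most $(2^bm)^{p+q+1}$ sets, each of which either is $[m]$-compatible or realizes no pattern of rank $(p,q)$.*

**Proof:** Within this proof, "pattern" means a pattern of rank $(p,q)$. Their number $P$ satisfies

$$1\le P\le(1+(2^b-1)m)^p(1+m)^q\le(2^bm)^{p+q}.$$

The construction produces families $\mathcal A_0,\dots,\mathcal A_m$, where $\mathcal A_i$ consists of at most $P$ subsets of $Y$, all $[i]$-compatible. Some sets are put aside at each step, and $\mathcal A_i$ together with the sets put aside so far covers $Y$. Begin with $\mathcal A_0=\{Y\}$.

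At step $i$ form the *pieces* $A\cap U_{i,s}$, for $A\in\mathcal A_{i-1}$ and $s\in[b]$. There are at most $bP$ pieces, and each is $[i]$-compatible. For each pattern $\pi$ let

$$A_\pi=\{c\mid c\text{ is marked for }\pi\text{ and lies in a piece that realizes }\pi\},$$

and let $\mathcal A_i$ be the family of these sets.

Each $A_\pi$ is $[i]$-compatible. Otherwise there would be a $j\le i$ and, for every $t\in[b]$, an element $a_t\in A_\pi\setminus U_{j,t}$. Each $a_t$ is marked and lies in a piece $X_t$ that realizes $\pi$. The pieces are $\{j\}$-compatible, so Lemma 3 would contradict the assumption on $Y$.

For each piece $X$, put aside the remainder $X\setminus\bigcup_\pi A_\pi$. The remainder realizes no pattern. Indeed, if it realized $\pi$, it would contain an element marked for $\pi$. The piece $X$ would also realize $\pi$, so that element would be in $A_\pi$.

After step $m$, the family $\mathcal A_m$ and the sets put aside form the required cover. It has at most $(bm+1)P\le(2^bm)^{p+q+1}$ members. □

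### 4.4 A Polynomial Covering Theorem

It can now be shown that a bound on the cells of a few covers at a time controls the whole system.

**Theorem 3** *Let $k\ge1$ be an integer. If $F$ has fewer than $\lambda^k$ $J$-cells whenever $|J|\le k$, then $F$ is a union of at most $(2^bm)^{k^3}$ sets that are $[m]$-compatible.*

**Proof:** By Lemma 2 the hypothesis holds for every nonempty subset of $F$. Therefore no subset realizes a pattern of rank $(k,0)$, or of rank $(p,k)$ for any $p$.

Start with the cover $\{F\}$ and process the ranks $(p,q)$, $0\le p,q<k$, in decreasing lexicographic order. Maintain the condition that each set in the cover either is $[m]$-compatible or realizes no pattern of a rank already processed.

When $(p,q)$ is reached, each of $(p,q+1)$ and $(p+1,0)$ has either been processed or been excluded by the first paragraph. Lemma 4 thus applies to every set in the cover that is not $[m]$-compatible. Replace each such set by the subsets the lemma provides. The condition is maintained, since failure to realize a pattern passes to subsets.

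At the end every set is $[m]$-compatible, because a set that does not realize the pattern of rank $(0,0)$ is empty. The number of sets is at most $2^bm$ raised to the power

$$\sum_{p=0}^{k-1}\sum_{q=0}^{k-1}(p+q+1)=k^3.\qquad\square$$

It is essential that the hypothesis counts all the cells. For $b=2$ a cover system is a partial concept class, and the examples of Alon *et al.* [2021] show that the theorem fails if one bounds only the number of $J$-cells needed to cover $F$.

## 5 Version-Space Intersections

This section presents the main results. Meets are what allow every cell to be charged to a member of a boundary set.

**Theorem 4** *Suppose the CDL has meets and $k\ge1$. If $|G_J|<(1+1/b)^k$ for every nonempty $J\subseteq[m]$ with $|J|\le k$, then*

$$|G_{[m]}|\le(2^bm)^{k^3}.$$

**Proof:** Let $F=G_{[m]}$, which may be assumed nonempty. List $G_j$ as $g_{j,1},\dots,g_{j,b}$, repeating elements if necessary, and put $U_{j,s}=F\cap{\downarrow}g_{j,s}$.

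Let $X$ be a $J$-cell of $F$, with $J\ne\emptyset$. For each $j\in J$ some member of $G_j$ lies above all of $X$. The meet of these members lies above $X$ and is in $V_J$, so $X\subseteq{\downarrow}g$ for some $g\in G_J$. The set $F\cap{\downarrow}g$ is $J$-compatible and therefore equals $X$. Hence $F$ has at most $|G_J|$ $J$-cells, and Theorem 3 applies. By Lemma 1, an $[m]$-compatible subset of $F$ has at most one element. □

For a family $\mathcal V$ of version spaces, define the *growth function*

$$\gamma(m)=\sup\{\,|\mathrm{Max}(V_1\cap\dots\cap V_m)|\;:\;V_1,\dots,V_m\in\mathcal V\,\}.$$

If the $G$-sets of members of $\mathcal V$ have no common finite bound, then $\gamma$ is infinite everywhere. The following theorem covers all other families.

**Theorem 5 (Growth Dichotomy)** *Suppose the CDL has meets and every member of $\mathcal V$ has at most $b$ maximal elements. Exactly one of the following holds:*

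1. *There are arbitrarily long independent lists from $\mathcal V$, and $2^m\le\gamma(m)\le b^m$ for every $m\geq1$.*
2. *The longest independent list from $\mathcal V$ has finite length $d$, and $\gamma(m)\le(2^bm)^{k^3}$ for every $m\geq1$, where*

$$k=O\big(b(d+1)(b+\log(d+2))^2\big)$$

*depends only on $b$ and $d$.*

*In particular, if $\gamma(m)<2^m$ for a single $m$, then $\gamma$ is polynomially bounded.*

**Proof:** If there are arbitrarily long independent lists, there is one of every length. Theorem 1 and Lemma 1 then give the first case.

Otherwise let $k$ be the least positive integer with

$$k\ge b(d+1)\log^2(3^{b+1}k).$$

This $k$ has the stated size. Take any $V_1,\dots,V_m\in\mathcal V$ and any nonempty $J$ with $|J|\le k$. Theorem 2, applied to the sublist indexed by $J$, gives $|G_J|<2^{k/b}\le(1+1/b)^k$. Theorem 4 now gives the second case. □

For fixed $b$ the degree of the polynomial is $O(d^3\log^6d)$ as $d$ grows. It cannot be smaller than $d$, as Example 2 of Section 4.1 shows when $H$ consists of all sets of size at most $d$.

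The consequence for learning algorithms is

**Corollary 1** *Let the CDL be lattice-structured, and let the members of $\mathcal V$ have boundary sets of bounded size. Suppose independent lists have bounded length, both for $G$-sets and for $S$-sets. Then version-space merging intersects any $m$ members, in any order and grouping, with polynomially many meets, joins, and comparisons. If either length is unbounded, then for every $m$ some $m$ members have an intersection with a boundary set of size at least $2^m$.*

**Proof:** A merge forms the pairwise meets of two $G$-sets and the pairwise joins of two $S$-sets, and prunes them by comparisons [Hirsh, 1991, Theorem 6]. Every intermediate result is some $V_J$, which is definite by Lemma 1 and its dual. Apply Theorem 5 and its dual. □

Candidate elimination is the case in which $\mathcal V$ consists of the version spaces of single examples.

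For Boolean conjunctions $b$ can be as large as the number of features, so the dependence on $b$ matters. Here a direct argument makes that dependence polynomial.

**Theorem 6** *In Example 1 of Section 4.1, if no $d+1$ of the version spaces are independent, then $|G_{[m]}|\le\sum_{i\le d}\binom mi b^i$.*

**Proof:** Let $T\in G_{[m]}$. By minimality of the set $T$, each $t\in T$ has an index $j(t)$ with $E_{j(t)}\cap T=\{t\}$. Let $Q=\bigcup_{t\in T}(E_{j(t)}\setminus\{t\})$. Since $T$ avoids $Q$ and meets every $E_j$, it consists exactly of the features $t$ for which some $E_j\setminus Q$ equals $\{t\}$. Thus $Q$ determines $T$.

Choose a minimal $I\subseteq T$ that gives the same union $Q$. Each $E_{j(t)}$, $t\in I$, then has two features in none of the others, namely $t$ and a member of $Q$. Hence $|I|\le d$. The pairs $(j(t),t)$, $t\in I$, determine $Q$, and counting the possible sets of pairs gives the bound. □

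## 6 Version-Space Unions

Unions are used to tolerate noise, for instance by accepting any definition that excludes at least one of two reported negative examples. This section shows that the dichotomy persists, with one additional obstruction.

Suppose the members of $\mathcal V$ are closed under specialization, as the version spaces of negative examples are. Their unions are then convex. Let $\gamma^*(m)$ be the supremum of $|\mathrm{Max}(V)|$ over all sets $V$ built from $m$ members of $\mathcal V$ by intersections and unions. Let $v$ be the supremum of the lengths $n$ of lists $V_1,\dots,V_n\in\mathcal V$ for which every subset of $[n]$ has the form

$$T(c)=\{j\mid c\in V_j\}$$

for some $c\in CDL$. For negative examples, $v$ is the VC dimension of the language on those examples.

**Theorem 7** *Let $\mathcal V$ be such a family, satisfying the hypotheses of Theorem 5. If the second case of that theorem holds and $v$ is finite, then $\gamma^*(m)\le(m+1)^v\gamma(m)$, which is polynomially bounded. Otherwise $\gamma^*(2m)\ge2^m$ for every $m$.*

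**Proof:** Let $V$ be built from $V_1,\dots,V_m$ and let $c\in\mathrm{Max}(V)$. Then $T(c)\ne\emptyset$ and $c\in V_{T(c)}\subseteq V$, so $c\in G_{T(c)}$. By the Sauer–Shelah lemma there are at most $(m+1)^v$ sets $T(c)$. This proves the upper bound.

In the first case of Theorem 5 the lower bound is immediate. If $v$ is infinite, choose $2m$ members on which every subset occurs, and let

$$V=\bigcap_{i=1}^m(V_{2i-1}\cup V_{2i}).$$

This is a finite union of sets $V_J$, so by Lemma 1 each of its members lies below a maximal one. Suppose $T(c)$ has exactly one index from each pair, and let $g\in\mathrm{Max}(V)$ lie above $c$. Closure under specialization gives $T(g)\subseteq T(c)$, and $g\in V$ forces equality. The $2^m$ choices of $T(c)$ therefore give distinct maximal elements. □

## 7 Languages Without Meets

Some assumption on the language is necessary in Theorem 5. Consider the pairs $(B,w)$, where $B$ is a finite set of positive integers and $w$ is a binary word of length $\lfloor\sqrt{|B|}\rfloor$. Put $(B',w')\preceq(B,w)$ when $B\subseteq B'$ and $w$ is a prefix of $w'$, and add a least element. Like any partial order, this is a generality order, with ${\downarrow}c$ as the extension of $c$. Let $V_j$ contain the least element and the pairs with $j\in B$. Then $G_J$ consists of the pairs $(J,w)$, so $b=2$ and $\gamma(m)=2^{\lfloor\sqrt m\rfloor}$.

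Two weaker results do hold without meets. The first shows that finite VC dimension suffices for polynomial growth, provided each specialization step has boundedly many outcomes. The Sauer–Shelah lemma alone does not give this, since all members of a $G$-set classify the training data identically.

**Theorem 8** *Suppose the CDL has a greatest element, the $V_j$ are closed under specialization, and $v\ge1$ bounds the quantity defined in Section 6. Suppose also that every set $V_j\cap{\downarrow}c$ has at most $b$ maximal elements, and that each of its members lies below one of them. Then $|G_{[m]}|\le(2m)^{Cv\log b}$ for an absolute constant $C$.*

**Proof:** Let $R(c)=[m]\setminus T(c)$. These sets form a family of VC dimension at most $v$, and $R(c')\subseteq R(c)$ whenever $c'\preceq c$. The $\varepsilon$-net theorem [Haussler and Welzl, 1987; Blumer *et al.*, 1989] gives, for each $c$, a set $N\subseteq R(c)$ of size at most $Cv$ that meets every $R(c')$ containing more than half of $R(c)$.

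Specialize $c$ into $V_j$ for each $j\in N$ in turn, keeping the maximal outcomes at each step. This produces at most $b^{Cv}$ definitions $c'$. Each has $R(c')\cap N=\emptyset$, and so $|R(c')|\le|R(c)|/2$. Every member of $V_{[m]}$ below $c$ lies below one of them.

Start from the greatest element and apply this operation to all current definitions for $\lfloor\log m\rfloor+1$ rounds. The result is a set of at most $b^{Cv\log(2m)}$ members of $V_{[m]}$ that includes all of $G_{[m]}$. □

The second result makes no assumption about VC dimension. It applies when any statement "the target is no more general than $c$" may be supplied as evidence.

**Theorem 9** *Let $b\geq2$. Suppose the CDL has a least element, any two definitions have at most $b$ maximal common specializations, and every common specialization lies below one of these. Let $\mathcal V$ include every ${\downarrow}c$, and let its members have $G$-sets of size at most $b$. Then either $\gamma(2k)\ge(1+1/b)^k$ for every $k$, or $\gamma(m)\le2^{O(\log^3m)}$.*

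The proof uses the following lemma, which adapts the disambiguation procedure of Alon *et al.* [2021]. Gao *et al.* [2023] give a related version for larger alphabets.

**Lemma 5** *In a cover system, suppose that $F$ is a union of fewer than $\lambda^k$ $J$-compatible sets whenever $|J|=k$. Then $F$ is a union of at most $(bm+1)^{bk\ln(m+1)}$ sets that are $[m]$-compatible.*

**Proof:** Assume $b\geq2$, the case $b=1$ being trivial. Call $J$ *heavy* for $Y\subseteq F$ if some probability distribution on $Y$ gives every $J$-compatible set mass at most $(1-1/b)^{|J|}$. No set of size $k$ is heavy, since $(1-1/b)\lambda<1$. Let $\Phi_i(Y)$ count the heavy subsets of $\{i+1,\dots,m\}$ of size less than $k$. Then $\Phi_0(F)\le(m+1)^k$, and $\Phi_i(Y)\ge1$ for nonempty $Y$.

Put $Y_s=Y\setminus U_{i,s}$. A set heavy for some $Y_s$ is heavy for $Y$. If $J\subseteq\{i+1,\dots,m\}$ is heavy for all $b$ of them, averaging the distributions shows that $J\cup\{i\}$ is heavy for $Y$, because an $\{i\}$-compatible set misses some $Y_s$ entirely. If also $|J|<k$, then $|J\cup\{i\}|<k$, since no set of size $k$ is heavy. Consequently

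$$\sum_s\Phi_i(Y_s)\le(b-1)\Phi_i(Y)+\big(\Phi_{i-1}(Y)-\Phi_i(Y)\big)\le(b-1)\Phi_{i-1}(Y).$$

Fix, for each $Y$ and $i$, a *default* $s$ with $\Phi_i(Y_s)\le(1-1/b)\Phi_{i-1}(Y)$.

Given $c\in F$, start with $Y=F$ and take $i=1,\dots,m$ in order. If the default set $U_{i,s}$ contains $c$, select it. Otherwise select some $U_{i,s'}$ containing $c$, record $(i,s')$, and replace $Y$ by $Y_s$. The element $c$ stays in $Y$. The potential never increases, and each record multiplies it by at most $1-1/b$, so there are at most $bk\ln(m+1)$ records. The records determine all the selections. Elements with the same records therefore form an $[m]$-compatible set, and counting the lists of records gives the bound. □

**Proof of Theorem 9:** Repeated use of the hypothesis on common specializations shows, as in Lemma 1, that every member of a finite intersection from $\mathcal V$ lies below a maximal member.

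Suppose $\gamma(2k)<\lambda^k$ for some $k$. Consider at most $m$ version spaces, each an intersection of at most two members of $\mathcal V$ and each with at most $b$ maximal elements. Their $G$-sets define a cover system on any finite nonempty subset $F$ of their intersection. For any $k$ of them, the sets $F\cap{\downarrow}g$, with $g$ maximal in the intersection of those $k$, are compatible and cover $F$. Lemma 5 therefore divides $F$ into $2^{O(\log^2m)}$ parts, each lying below a single maximal element of each version space.

Apply this first to $V_1,\dots,V_m$ and $F=G_{[m]}$. Each part lies in some ${\downarrow}g_1\cap\dots\cap{\downarrow}g_m$ with $g_j\in G_j$. Within each part, pair off these $m$ sets, leaving one alone if necessary, and apply the argument to the intersections of the pairs. After $\lceil\log m\rceil$ such rounds there are $2^{O(\log^3m)}$ parts. Each lies below one definition $g$ that is itself below a member of every $G_j$. If $c$ is in that part, convexity gives $g\in V_{[m]}$, and so $c=g$. Each part thus has at most one element. □

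## 8 Concluding Remarks

This paper has shown that, in a lattice-structured language with bounded evidence, independence is the only cause of superpolynomial growth of boundary sets under intersection. When independent lists can be arbitrarily long, the growth is at least that of Haussler's example.

Two questions remain open. The first is the degree in Theorem 5, which for fixed $b\ge2$ is shown here only to lie between $d$ and $O(d^3\log^6d)$. The Sauer–Shelah lemma and Theorem 6 both have degree $d$, and a bound of the form $(bm)^{O(d+1)}$ has not been ruled out in general. The second concerns languages in which two definitions have boundedly many maximal common specializations. Theorem 9 leaves room there for quasi-polynomial growth, and it does not cover evidence restricted to training examples. Whether the full dichotomy holds for such languages is not settled here.
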